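\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\mB}{\mathcal B}
\newcommand{\mD}{\mathcal D}
\newcommand{\mE}{\mathcal E}
\newcommand{\mL}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\rwd}{\mathrm{Rwd}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{A Short Proof of the $\sqrt T$ Regret Bound\\ for Blind Network Revenue Management}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller prices $N$ products over $T$ periods, draws on $M$ resources that cannot be restocked, and does not know the demand curve. The main theorem of \citet{MW24} is a regret bound of $\tilde O(N^{3.25}\sqrt T)$ for this problem, with no additional terms, obtained by a primal-dual algorithm called PD-NRM. We give a short proof based on three elementary lemmas. In a few lines, they show that a single-loop algorithm has the smaller regret $O(N^2\sqrt T)$, with no logarithmic factor and no rank condition on the consumption matrix. The same lemmas give Miao and Wang's bound for PD-NRM, with its original step sizes and epoch lengths, once its balancing tolerances are reset and its behavior at the price boundary and at the end of the horizon is specified.
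\end{abstract}

\section{Introduction}

In price-based \emph{network revenue management (NRM)}, a seller offers $N$ products made from $M$ resources. In period $t\in[T]$ the seller chooses prices $p_t$, observes random demand $y_t$ with mean $D(p_t)$, earns $\ip{p_t}{y_t}$ and uses up the resources $Ay_t$. Sales end when the initial stock of some resource runs out. The problem is called \emph{blind} when $D$ is unknown and has no parametric form \citep{BZ12}.

One approach is to estimate the whole curve \citep{BZ12,CJD19}, at a cost exponential in $N$. Another uses the concavity of revenue as a function of demand. In this way \citet{CS23} obtained regret $\tilde O(T^{4/5})$, and \citet{MW25} obtained $\tilde O(N^{3.5}\sqrt T)$ plus terms of lower order in $T$. The best bound we know of is $\tilde O(N^{3.25}\sqrt T)$, which is Theorem~1 of \citet{MW24}. We refer to that paper as MW. We know of no other proof of its theorem.

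\subsection{Primal-dual methods with demand balancing}

After $n$ periods of local experiments, the optimal price is known to within about $n^{-1/4}$. This error costs only $n^{-1/2}$ per period in the Lagrangian. However, it moves resource consumption by $n^{-1/4}$, which would lead to regret $T^{3/4}$. MW cancel this first-order error by following each price with a second, ``balancing'' price. Balancing runs inside a primal gradient method, which runs inside a dual gradient method. The analysis uses eight lemmas, including a Polyak--{\L}ojasiewicz inequality for the primal method and a weighted telescoping argument for the dual method.

\subsection{Exact penalties and local linear models}

We measure everything by one quantity: lost revenue plus a multiple of the norm of the excess consumption. This penalized loss bounds the regret of every policy. It is not smooth in the price, but it is a \emph{known} Lipschitz function of revenue and demand, which are smooth. A linear model of revenue and demand fitted from $n$ periods has error $n^{-1/2}$ on a ball of radius $n^{-1/4}$. The penalized loss is therefore known to accuracy $n^{-1/2}$ on that ball. Up to this accuracy, one proximal step on the model reduces the loss by a constant factor.

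\subsection{Summary of our contributions}

\textbf{A short proof of a stronger bound.} Repeating the step just described gives regret $O(N^2\sqrt T)$, with an explicit constant (Theorem~\ref{thm:ep}). The algorithm has no dual iterates and no balancing phase. It solves $O(\ln T)$ convex programs and changes prices $O(N\ln T)$ times. It allows $M>N$ and matrices $A$ of any rank, a case that MW leave open.

\medskip\noindent\textbf{A short proof for PD-NRM.} The primal and dual updates of PD-NRM are also proximal steps on inexact models, so one lemma handles both. This recovers MW's bound, up to a constant factor, with their step sizes and epoch lengths (Theorem~\ref{thm:pd}). We adjust three details of the printed algorithm, each at a point where MW's argument is incomplete; Remark~\ref{rem:changes} lists them. Neither proof uses any lemma of MW.

\subsection{Other related works}

Our optimization tools are not new. Exact penalties go back to \citet{Z67}. Linearizing inside a nonsmooth outer function is the idea behind the methods of \citet{F82} and \citet{N07}. Comparing an iterate with a point on a segment in the convexifying coordinates, as we do in Lemma~\ref{lem:step}, is the standard argument under \emph{hidden convexity} \citep{NP06,ZKBSW20,FHH24}. The closest works are \citet{FHLW25} and \citet{WFH26}, which treat hidden convex constraints by proximal, bundle-level and penalty methods. They bound the work needed to find a good final point, whereas we bound cumulative regret with stock-outs.

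In pricing, local linear models were used by \citet{BZ15}, and the finite differences of \citet{KW52} by \citet{HLL20}. We take our probing scheme from MW. Demand balancing, which MW relate to \citet{J14}, is also theirs, as is the reflected price that we use to prove it feasible.

\section{Problem Formulation and Assumptions}

Prices lie in the box $\mB=[\underline p,\overline p]^N$. Given the past and $p_t$, the demand $y_t\in[0,\bar d]^N$ has mean $D(p_t)$, and $\ip{p_t}{y_t}\in[0,B_r]$. The known matrix $A\in\mathbb R_+^{M\times N}$ has rows $a_j$, and the initial inventory is $\gamma T\in\mathbb R_+^M$.

Norms are Euclidean or operator norms, and $v^+$ is the coordinatewise positive part of $v$. We write $\mB_\rho=[\underline p+\rho,\overline p-\rho]^N$ and $\ell=\ln(2NT)$, and assume $T\ge2$. As in MW, the constants in the assumptions are known, and $O(\cdot)$ hides polynomial dependence on them and their reciprocals. Powers of $N$ record only the explicit dependence on $N$.

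\subsection{Admissible policy and rewards}

An admissible policy chooses $p_t$ from the earlier observations. Let $\tau$ be the first $t$ with $\sum_{s\le t}Ay_s\not\le\gamma T$, and let $\tau=T$ if there is none. Sales stop after period $\tau$. For the analysis we let the policy continue to period $T$ as if stock were unlimited, and count revenue only up to $\tau$. With $f(p)=\ip p{D(p)}$, the reward is
\[
\rwd(\pi)=\E\sum_{t\le\tau}\ip{p_t}{y_t}=\E\sum_{t\le\tau}f(p_t).
\]

\subsection{Assumptions}

\begin{assumption}[Demand]\label{a:D}
$D$ is injective and continuously differentiable on $\mB$. Its Jacobian is $L_D$-Lipschitz and has singular values in $[\sigma_D,B_D]$, where $\sigma_D>0$.
\end{assumption}

\begin{assumption}[Revenue]\label{a:f}
The functions $f$ and $\phi=f\circ D^{-1}$ are twice continuously differentiable, and $\|\nabla^2f\|\le B_f$. On the convex set $\mD=D(\mB)$ we have $\sigma_\phi I\preceq-\nabla^2\phi\preceq B_\phi I$, where $\sigma_\phi>0$.
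\end{assumption}

\begin{assumption}[Resources]\label{a:A}
$\|A\|\le B_A$, and $\gamma_j\ge\gamma_{\min}>0$ for all $j$.
\end{assumption}

These conditions are MW's. We have made explicit that $D$ is injective and $\mD$ is convex. MW use both properties, for example in the proof of their Lemma~5.

The map $D$ is a homeomorphism onto $\mD$, so it takes $\partial\mB$ onto $\partial\mD$ by invariance of domain. Integrating the Jacobians of $D$ and $D^{-1}$ along interior segments, and using continuity, gives
\begin{equation}\label{eq:bilip}
\sigma_D\|p-q\|\le\|D(p)-D(q)\|\le B_D\|p-q\|,\qquad p,q\in\mB.
\end{equation}

\section{Fluid Approximation and the Penalized Problem}\label{sec:fluid}

\subsection{Fluid approximation}

The fluid problem is $f^*=\max\{f(p):p\in\mB,\ AD(p)\le\gamma\}$. Let $p^*$ be its solution and $d^*=D(p^*)$. We define
\[
\reg(\pi)=Tf^*-\rwd(\pi).
\]
This is the quantity that MW's proof bounds. Regret against the best admissible policy then follows, as in MW, from the classical fluid upper bound of \citet{GvR94,GvR97}.\footnote{In the notation below, summing $f(p_t)\le f^*+\ip{\lambda^*}{AD(p_t)-\gamma}$ over $t\le\tau$ gives $\rwd(\pi)\le Tf^*+\bar\lambda B_A\bar d\sqrt N$ for every $\pi$, provided $f^*\ge\ip{\lambda^*}\gamma$. The last term accounts for the final sale. The proviso holds when $\phi$ extends concavely to $\phi(0)=0$, as Gallego and van Ryzin assume. It is not used in our two theorems.}

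Let $\mL(\lambda,p)=f(p)+\ip\lambda{\gamma-AD(p)}$. Write $p_\lambda$ for its maximizer over $\mB$, $Q(\lambda)$ for its maximum, and $\sigma=\sigma_\phi\sigma_D^2$. The Lagrangian is $\sigma_\phi$-strongly concave in $D(p)$, so
\begin{equation}\label{eq:growth}
Q(\lambda)-\mL(\lambda,p)\ge\frac{\sigma_\phi}2\|D(p)-D(p_\lambda)\|^2\ge\frac\sigma2\|p-p_\lambda\|^2.
\end{equation}
When $p^*$ is interior, the KKT conditions in the demand variable give $\lambda^*\ge0$ with $\nabla\phi(d^*)=A^\top\lambda^*$ and $\ip{\lambda^*}{\gamma-Ad^*}=0$. Hence $p_{\lambda^*}=p^*$ and $Q(\lambda^*)=f^*$.

\subsection{Additional technical assumptions}

\begin{assumption}[Optimum]\label{a:opt}
$p^*\in\mB_{\underline\rho}$ for some $\underline\rho>0$, and $\|\lambda^*\|\le\bar\lambda$.
\end{assumption}

\begin{assumption}[For PD-NRM only]\label{a:pd}
$M\le N$ and $AA^\top\succeq\sigma_A^2I$ with $\sigma_A>0$. There are known compact convex sets $\Lambda\subseteq\mathbb R_+^M$ and $P\subseteq\mB_{\underline\rho}$ with $\lambda^*\in\Lambda$. Every $\lambda\in\Lambda$ has $\|\lambda\|\le\bar\lambda$ and $p_\lambda\in P$, and every $p\in P$ has $\|p-p^*\|\le\bar\rho$.
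\end{assumption}

Both follow from Assumptions~4 and~5 of MW. From now on Assumptions~\ref{a:D}--\ref{a:opt} are in force.

\subsection{Penalized problem}

Put $G=(f,D)$ and
\[
L=B_f+L_D,\qquad b=B_r+\bar d,\qquad \beta=\max\{\bar\lambda,\,2B_r/\gamma_{\min}\},\qquad H=1+\beta B_A.
\]
The Jacobian $J_G$ is $L$-Lipschitz. The known function
\[
h(r,d)=r-\beta\|(Ad-\gamma)^+\|
\]
is concave and $H$-Lipschitz, and $h(G(p^*))=f^*$. The \emph{penalized loss} of a set $I$ of periods is
\[
W(I)=\sum_{t\in I}\big(f^*-f(p_t)\big)+\beta\Big\|\Big(\sum_{t\in I}(AD(p_t)-\gamma)\Big)^+\Big\|
=|I|\Big[f^*-h\Big(\frac1{|I|}\sum_{t\in I}G(p_t)\Big)\Big].
\]
The first expression shows that $W$ is subadditive over disjoint sets. The second gives the crude bound
\begin{equation}\label{eq:crude}
W(I)\le Hb\sqrt N\,|I|.
\end{equation}
Our first lemma accounts for stock-outs, whatever the order in which prices are posted. All proofs are in the supplementary material.

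\begin{lemma}\label{lem:loss}
Let $c_1=1+2B_rB_A^2/(\sigma_\phi\gamma_{\min}^2)$. Every admissible policy satisfies
\[
\reg(\pi)\le c_1\,\E W([T])+\beta B_A\bar d\sqrt{NT}.
\]
\end{lemma}

\section{Algorithm Design and Theoretical Results}\label{sec:alg}

Both algorithms alternate between fitting a linear model and taking a proximal step. We treat these two operations first.

\subsection{Local estimation}

For $x\in\mB_u$, the routine $\textsc{Probe}(x,u,m)$ posts each of the $2N$ prices $x\pm ue_i$ for $m$ periods. Let $z_{i,\pm}$ be the corresponding averages of $(\ip{p_t}{y_t},y_t)$. The routine returns the affine map $\hat G=(\hat f,\hat D)$ given by
\[
\hat G(q)=\frac1{2N}\sum_{i=1}^N(z_{i,+}+z_{i,-})+\hat J(q-x),\qquad \hat Je_i=\frac{z_{i,+}-z_{i,-}}{2u}.
\]

\begin{lemma}\label{lem:model}
There is a random variable $\mE$ such that
\begin{align}
\|\hat G(x)-G(x)\|+\frac1{2L}\|\hat J-J_G(x)\|^2&\le\mE,\label{eq:est}\\
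\|\hat G(q)-G(q)\|&\le L\|q-x\|^2+\mE\quad\text{for all }q\in\mB.\label{eq:model}
\end{align}
Let $\varepsilon(u,m)=NLu^2+2b^2N^2/(Lmu^2)$. Given the history before the call, $\mE$ has mean at most $\varepsilon(u,m)$, and $\mE\le\ell\,\varepsilon(u,m)$ with probability at least $1-2T^{-2}$.
\end{lemma}

\subsection{Inexact proximal steps}

The next lemma is our only convergence argument. We apply it to $h\circ G$, to $\mL(\lambda,\cdot)$ and to $-Q$. Write $\rho(\theta)=\theta\underline\rho\,\sigma_D/B_D$.

\begin{lemma}\label{lem:step}
Let $\alpha,K>0$, $\theta=\alpha/(\alpha+K)$ and $x,x^\circ\in X$. Suppose that either
\begin{enumerate}
\item[(i)] $X$ is convex and $\Psi$ is $\alpha$-strongly concave on $X$; or
\item[(ii)] $\Psi\circ D^{-1}$ is $\sigma_\phi$-strongly concave on $\mD$, $\alpha=\sigma$, $X=\mB_{\rho(\theta)}$ and $x^\circ\in\mB_{\underline\rho}$.
\end{enumerate}
Let $x^+$ maximize over $X$ a function $S$ satisfying
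\begin{equation}\label{eq:sandwich}
\Psi(q)-\frac K2\|q-x\|^2-\epsilon\le S(q)\le\Psi(q)+\epsilon,\qquad q\in X.
\end{equation}
Then
\[
\Psi(x^\circ)-\Psi(x^+)\le\min\Big\{(1-\theta)\big(\Psi(x^\circ)-\Psi(x)\big),\ \frac K2\|x^\circ-x\|^2\Big\}+2\epsilon.
\]
\end{lemma}

To iterate the lemma we use the following fact, which is immediate by induction. If $\Delta_0,a\ge0$, $g\ge1$ and $(1-\theta)g<1$, then
\begin{equation}\label{eq:rec}
\Delta_{k+1}\le(1-\theta)\Delta_k+ag^{-k}\ \text{ for all }k
\quad\Longrightarrow\quad
\Delta_k\le\Big(\Delta_0+\frac{ag}{1-(1-\theta)g}\Big)g^{-k}.
\end{equation}

\subsection{The exact penalty algorithm}

Algorithm~\ref{alg:ep} applies the proximal step directly to the penalized revenue. Each update maximizes a known concave function over a box.

\begin{algorithm}[ht]
\caption{EP-NRM}\label{alg:ep}
\begin{algorithmic}[1]
\State $\theta\gets\sigma/(\sigma+4HL)$, $\rho\gets\rho(\theta)$, $g\gets1+\theta/2$, $x_0\gets$ the center of $\mB$;
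\For{epoch $k=0,1,2,\dots$}
\State $u_k\gets\rho g^{-k/2}$, $m_k\gets\lceil Ng^{2k}\rceil$;
\State if fewer than $2Nm_k$ periods remain, post $x_k$ in all of them and stop;
\State $\hat G\gets\textsc{Probe}(x_k,u_k,m_k)$;
\State $x_{k+1}\gets\arg\max_{q\in\mB_\rho}\big\{h(\hat G(q))-HL\|q-x_k\|^2\big\}$;
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The primal-dual algorithm}

Algorithm~\ref{alg:pd} writes MW's three procedures as one. Their step sizes and growth rates are
\[
\eta_1=\frac1{8L_1},\quad \eta_2=\frac{\sigma_\phi}{B_A^2},\quad \mu=\frac{\sigma_A^2}{B_\phi},\quad
g_1=\Big(1-\frac\sigma{16L_1}\Big)^{-1},\quad g_2=\sqrt{1+\mu\eta_2},
\]
where $L_1=B_f+B_AL_D\bar\lambda$. Loop $k$ has nominal length $n_k=n_0g_1^{2k}$, and epoch $s$ has threshold $\bar n_s=\bar n_0g_2^{2s}$. In MW's notation, $\bar n_0=\kappa_5/\kappa_6^2$. We put $\theta_1=\sigma/(\sigma+10L_1)$ and write $\Pi$ for Euclidean projection.

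Given $x$, $\lambda$, $n$ and a tolerance $\kappa$, a \emph{balancing price} is any $\tilde p\in\mB$ such that, for all $j$,
\begin{equation}\label{eq:bal}
\|\tilde p-x\|_\infty^2\le\frac\kappa{\sqrt n},\qquad
-\frac\kappa{\sqrt n}\le\gamma_j-\Big\langle a_j,\hat D\Big(\frac{x+\tilde p}2\Big)\Big\rangle\le\frac\kappa{(1\wedge\lambda_j)\sqrt n}+\frac\kappa{\sqrt n}.
\end{equation}
The last inequality is void if $\lambda_j=0$.

\begin{algorithm}[ht]
\caption{PD-NRM \citep{MW24}}\label{alg:pd}
\begin{algorithmic}[1]
\State choose $\lambda_0\in\Lambda$;
\For{epoch $s=0,1,2,\dots$}
\State $\lambda\gets\lambda_s$; choose $x_0\in P$;
\For{loop $k=0,1,\dots$, ending with the first $k$ such that $n_k>\bar n_s$,}
\State $x\gets x_k$, $n\gets n_k$, $m\gets\lceil n/(4N)\rceil$, $u\gets\min\{\sqrt Nn^{-1/4},\dist(x,\partial\mB)\}$;
\State $\hat G\gets\textsc{Probe}(x,u,m)$;
\State post a balancing price (or $x$, if none exists) for $2Nm$ periods;
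\State $x_{k+1}\gets\Pi_{\mB_{\rho(\theta_1)}}\big(x+\eta_1\nabla(\hat f-\lambda^\top A\hat D)\big)$;
\EndFor
\State $\lambda_{s+1}\gets\Pi_\Lambda\big(\lambda-(\mu+\eta_2^{-1})^{-1}(\gamma-A\hat D(x))\big)$, with $x$ and $\hat D$ from the last loop;
\EndFor
\end{algorithmic}
\end{algorithm}

The dual update is MW's proximal update after completing the square. If a loop does not fit in the remaining time, we run it with $n$ equal to the largest multiple of $4N$ that fits (skipping it if this is zero). We then post $x$ in the fewer than $4N$ periods left.

\begin{remark}\label{rem:changes}
We read MW's undefined constant $B_J$ as $L_D$ and the infimum in their definition of $u$ as a supremum. Apart from such misprints and rounding, Algorithm~\ref{alg:pd} differs from the printed version in three ways.
\begin{enumerate}
\item \emph{The last loop is shortened.} MW's proof treats every loop as complete. In a loop cut off by the horizon, the probes alone can shift consumption by order $n^{3/4}$.
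\item \emph{The primal step is projected.} This has no effect while the iterates stay in $\mB_{\underline\rho}$. MW deduce that they do from their distance to $p_\lambda$, but the assumption invoked concerns the distance to $p^*$.
\item \emph{The tolerances $\kappa_1^2,\kappa_2,\kappa_3$ have a common value $\kappa$.} MW's feasibility lemma requires $x$ to be close to $p^*$, and for their $\kappa_1$ they check only closeness to $p_\lambda$. They also bound $\sum_j\lambda_j/(1\wedge\lambda_j)$ by $\bar\lambda\sqrt N$, although this sum is at least $M$ when all $\lambda_j>0$.
\end{enumerate}
We make no claim about the printed tolerance values or MW's numerical constant.
\end{remark}

\section{Regret analysis}\label{sec:regret}

\begin{theorem}\label{thm:ep}
Under Assumptions~\ref{a:D}--\ref{a:opt}, with $\theta,\rho$ as in Algorithm~\ref{alg:ep} and $c_2=L\rho^2+2b^2/(L\rho^2)$,
\[
\reg(\textup{EP-NRM})\le100\,c_1c_2H\theta^{-2}\,N^2\sqrt T.
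\]
\end{theorem}

\begin{theorem}\label{thm:pd}
Let Assumptions~\ref{a:D}--\ref{a:pd} hold. Suppose $n_0\ge\max\{N^2/\underline\rho^4,\,c_0N^4\ell^2\}$ and $\bar n_0\ge c_0$ for a constant $c_0>0$, and put $\Gamma=\sqrt{n_0}+\sqrt{\bar n_0}$. There is $C_0=O(1)$ such that, for every $\kappa\ge C_0\Gamma$ and every rule for selecting balancing prices,
\[
\reg(\textup{PD-NRM})=O\big(N\kappa\sqrt T\ln T\big).
\]
\end{theorem}

To compare Theorem~\ref{thm:pd} with MW, take their $n_0$ and $\bar n_0$, which satisfy the hypotheses, and set $\kappa=C_0\Gamma$. In their notation, $\kappa_1^2\asymp\sqrt{n_0}$ and $\kappa_6\asymp\sqrt N$. Therefore
\[
N\Gamma=O\big(N\kappa_1^2+\sqrt{N\kappa_5}\big)=O(\kappa_8),
\]
where $\kappa_8=\tilde O(N^{3.25})$ is the coefficient in their Theorem~1. So the regret is $O(\kappa_8\sqrt T\ln T)$, which is their bound including its logarithmic factors. Taking $n_0=\bar n_0\asymp N^4\ell^2$ instead gives $O(N^3\ell\sqrt T\ln T)$.

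Both proofs bound $W$ one block of periods at a time and then apply Lemma~\ref{lem:loss}. For EP-NRM, Lemmas~\ref{lem:model} and~\ref{lem:step} directly give expected loss $O(N^2\sqrt n)$ in an epoch of length $n$. For PD-NRM, they show that the primal and dual gaps are $O(\Gamma/\sqrt n)$. Then $2p^*-x$ is a balancing price, and any balancing price gives loss $O(N\kappa\sqrt n)$.

\section{Conclusion}

The $\sqrt T$ regret bound for blind NRM follows from an exact penalty, a local linear model and one proximal inequality. Dual updates, demand balancing and the rank condition can all be dropped, and dropping them improves the bound. We do not know the best exponent of $N$, and we have not compared the two algorithms numerically.

\appendix
\section*{Supplementary material: proofs}

\section{Proof of results in Section~\ref{sec:fluid}}

\subsection{Proof of Lemma~\ref{lem:loss}}

Write $W=W([T])$, $d_t=D(p_t)$, $v=\sum_{t\le T}(Ad_t-\gamma)$ and $\xi=\sum_{t\le\tau}A(y_t-d_t)$. Since $\ip{\lambda^*}v\le\beta\|v^+\|$, Eq.~\eqref{eq:growth} gives
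\begin{equation}\label{eq:var}
W\ge\sum_{t\le T}\big(f^*-\mL(\lambda^*,p_t)\big)\ge\frac{\sigma_\phi}2\sum_{t\le T}\|d_t-d^*\|^2.
\end{equation}
Suppose $\tau<T$, and choose $j$ with $\sum_{t\le\tau}\ip{a_j}{y_t}>\gamma_jT$. Let $w_t=\ip{a_j}{d_t}-\gamma_j$, and let $\bar w=v_j/T$ be the mean of these $T$ numbers. Using $z\le\gamma_j/2+z^2/(2\gamma_j)$,
\begin{align*}
\gamma_j(T-\tau)&\le\xi_j+\sum_{t\le\tau}w_t=\xi_j+\tau\bar w+\sum_{t>\tau}(\bar w-w_t)\\
&\le\|\xi\|+\|v^+\|+\frac{\gamma_j}2(T-\tau)+\frac1{2\gamma_j}\sum_{t\le T}(w_t-\bar w)^2.
\end{align*}
The mean minimizes the sum of squared deviations, so the last sum is at most $\sum_t\ip{a_j}{d_t-d^*}^2$. By Eq.~\eqref{eq:var} this is at most $2B_A^2W/\sigma_\phi$. Rearranging,
\[
B_r(T-\tau)\le\beta\|\xi\|+\beta\|v^+\|+(c_1-1)W,
\]
which also holds when $\tau=T$. Therefore
\[
Tf^*-\sum_{t\le\tau}f(p_t)\le\sum_{t\le T}\big(f^*-f(p_t)\big)+B_r(T-\tau)\le c_1W+\beta\|\xi\|.
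\]
Finally, $\xi$ is a stopped martingale with increments of norm at most $B_A\bar d\sqrt N$, so $\E\|\xi\|^2\le B_A^2\bar d^2NT$.\qed

\section{Proofs of results in Section~\ref{sec:alg}}

\subsection{Proof of Lemma~\ref{lem:model}}

Put $\nu_{i,\pm}=z_{i,\pm}-G(x\pm ue_i)$ and $\omega_{i,\pm}=z_{i,\pm}-G(x)\mp uJ_G(x)e_i$. Let $\nu^2$ and $\omega^2$ be the averages of their squared norms over the $2N$ indices. Taylor's theorem gives $\|\omega_{i,\pm}-\nu_{i,\pm}\|\le Lu^2/2$, so $\omega^2\le2\nu^2+L^2u^4/2$.

The vector $\hat G(x)-G(x)$ is the average of the $\omega_{i,\pm}$, and column $i$ of $\hat J-J_G(x)$ is $(\omega_{i,+}-\omega_{i,-})/(2u)$. Bounding the operator norm by the Frobenius norm, the left side of Eq.~\eqref{eq:est} is at most
\[
\omega+\frac{N\omega^2}{2Lu^2}\le\frac{Lu^2}2+\frac{N\omega^2}{Lu^2}\le NLu^2+\frac{2N\nu^2}{Lu^2}=:\mE.
\]
With $r=\|q-x\|$, Taylor's theorem and Young's inequality give
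\[
\|\hat G(q)-G(q)\|\le\|\hat G(x)-G(x)\|+\|\hat J-J_G(x)\|\,r+\frac L2r^2\le\mE+Lr^2.
\]

Each coordinate of $\nu_{i,\pm}$ is an average of $m$ martingale differences, each confined to an interval of length $c$, where $c=B_r$ for revenue and $c=\bar d$ for demand. Its second moment is at most $c^2/m$. By the Azuma--Hoeffding inequality, its square exceeds $\ell c^2/m$ with probability at most $2e^{-2\ell}$. There are at most $4N^2$ such coordinates in all. Hence $\E\nu^2\le b^2N/m$, and $\nu^2\le\ell b^2N/m$ with probability at least $1-2T^{-2}$.\qed

\subsection{Proof of Lemma~\ref{lem:step}}

For every $q\in X$, Eq.~\eqref{eq:sandwich} gives
\begin{equation}\label{eq:compare}
\Psi(x^+)\ge S(x^+)-\epsilon\ge S(q)-\epsilon\ge\Psi(q)-\frac K2\|q-x\|^2-2\epsilon.
\end{equation}
Taking $q=x^\circ$ proves the second bound.

For the first bound in case (ii), take $q=D^{-1}\big((1-\theta)D(x)+\theta D(x^\circ)\big)$. By Eq.~\eqref{eq:bilip} and the convexity of $\mD$,
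\[
B_D\dist(q,\partial\mB)\ge\dist(D(q),\partial\mD)\ge\theta\,\dist(D(x^\circ),\partial\mD)\ge\theta\sigma_D\underline\rho,
\]
so $q\in X$. Put $R=\|D(x^\circ)-D(x)\|/\sigma_D$. In case (i), take $q=(1-\theta)x+\theta x^\circ$ and $R=\|x^\circ-x\|$ instead. In both cases $\|q-x\|\le\theta R$, and strong concavity gives
\[
\Psi(q)\ge(1-\theta)\Psi(x)+\theta\Psi(x^\circ)+\frac\alpha2\theta(1-\theta)R^2.
\]
Substitute this in Eq.~\eqref{eq:compare}. The terms in $R^2$ cancel because $\alpha(1-\theta)=K\theta$.\qed

\section{Proofs of results in Section~\ref{sec:regret}}

\subsection{Proof of Theorem~\ref{thm:ep}}

Let $\Psi=h\circ G$ and $\Delta_k=f^*-\E\Psi(x_k)$. The function $\Psi(D^{-1}(d))=\phi(d)-\beta\|(Ad-\gamma)^+\|$ is $\sigma_\phi$-strongly concave, and $\Psi\le\mL(\lambda^*,\cdot)\le f^*$. By Eq.~\eqref{eq:model}, the objective in Algorithm~\ref{alg:ep} satisfies Eq.~\eqref{eq:sandwich} with $K=4HL$ and $\epsilon=H\mE$. Also $\varepsilon(u_k,m_k)\le Nc_2g^{-k}$. Lemma~\ref{lem:step}(ii) with $x^\circ=p^*$ therefore gives
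\[
\Delta_{k+1}\le(1-\theta)\Delta_k+2HNc_2g^{-k}.
\]
We have $(1-\theta)g\le1-\theta/2$. Since $c_2\ge b$, we also have $\Delta_0\le Hb\sqrt N\le HNc_2$. By Eq.~\eqref{eq:rec}, $\Delta_k\le7HNc_2g^{-k}/\theta$.

Let $I_k$ be the set of periods in epoch $k$, so that $\sqrt{|I_k|}\le2Ng^k$. Its prices average to $x_k$ and lie within $u_k$ of $x_k$. The average of $G(p_t)$ over $I_k$ is thus within $Lu_k^2/2$ of $G(x_k)$, and
\[
\E W(I_k)\le|I_k|\Big(\Delta_k+\frac{HLu_k^2}2\Big)\le\frac{8HNc_2}\theta|I_k|g^{-k}\le\frac{16HN^2c_2}\theta\sqrt{|I_k|}.
\]
Every epoch before the last has $2N^2g^{2k}\le T$. Summing the geometric series gives
\[
\sum_k\sqrt{|I_k|}\le\sqrt T+\sqrt{2T}\,\frac g{g-1}\le\frac{6\sqrt T}\theta.
\]
By subadditivity, $\E W([T])\le96Hc_2\theta^{-2}N^2\sqrt T$. Lemma~\ref{lem:loss} and $\beta B_A\bar d\le Hc_2$ complete the proof.\qed

\subsection{Proof of Theorem~\ref{thm:pd}}

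If $n\ge n_0$, then $\sqrt Nn^{-1/4}\le\underline\rho$. All centers lie in $\mB_{\rho(\theta_1)}$, so $u\asymp\sqrt Nn^{-1/4}$ and $\varepsilon(u,m)=O(N^2/\sqrt n)$. By Lemma~\ref{lem:model}, with probability at least $1-2/T$,
\begin{equation}\label{eq:good}
\mE=O\big(\sqrt{n_0/n}\big)\quad\text{in every loop with }n\ge n_0.
\end{equation}
By Eq.~\eqref{eq:crude}, the complementary event contributes $O(\sqrt N)$ to $\E W([T])$. We assume Eq.~\eqref{eq:good} from now on.

\paragraph{Step 1: the primal gap.} Fix an epoch and let $\Psi=\mL(\lambda,\cdot)$. Its gradient is $L_1$-Lipschitz and vanishes at the interior point $p_\lambda$, so
\begin{equation}\label{eq:smooth}
Q(\lambda)-\mL(\lambda,q)\le\frac{L_1}2\|q-p_\lambda\|^2.
\end{equation}
Comparing with Eq.~\eqref{eq:growth} shows $\sigma\le L_1$. Hence $\theta_1\ge\sigma/(11L_1)$ and $(1-\theta_1)g_1\le1-\sigma/(36L_1)$.

The primal step maximizes $S(q)=\Psi(x)+\ip{\nabla\Psi(x)+w}{q-x}-4L_1\|q-x\|^2$, where the gradient error $w$ has $\|w\|^2=O(\mE)$ by Eq.~\eqref{eq:est}. By Young's inequality, Eq.~\eqref{eq:sandwich} holds with $K=10L_1$ and $\epsilon=\|w\|^2/(2L_1)=O(g_1^{-k})$. The initial gap is at most $2L_1\bar\rho^2$. Lemma~\ref{lem:step}(ii) with $x^\circ=p_\lambda$, Eq.~\eqref{eq:rec} and Eq.~\eqref{eq:growth} give
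\begin{equation}\label{eq:primal}
\|x_k-p_\lambda\|^2=O(g_1^{-k})=O(\Gamma/\sqrt{n_k}).
\end{equation}

\paragraph{Step 2: the dual gap.} For $\lambda\in\Lambda$, the interior point $d=D(p_\lambda)$ solves $\nabla\phi(d)=A^\top\lambda$. By the inverse function theorem it is differentiable in $\lambda$, and we get $\nabla Q(\lambda)=\gamma-Ad$ and $\nabla^2Q(\lambda)=-A[\nabla^2\phi(d)]^{-1}A^\top$. Thus $\mu I\preceq\nabla^2Q\preceq\eta_2^{-1}I$ on $\Lambda$.

With $K=\mu+\eta_2^{-1}$, the dual step maximizes
\[
S(q)=-Q(\lambda_s)-\ip{\nabla Q(\lambda_s)+e}{q-\lambda_s}-\frac K2\|q-\lambda_s\|^2,\qquad e=A\big(D(p_{\lambda_s})-\hat D(x)\big).
\]
By Young's inequality, Eq.~\eqref{eq:sandwich} holds for $\Psi=-Q$ with $\epsilon=\|e\|^2/(2\mu)$. The last loop of the epoch has $n>\bar n_s$ and $\mE=O(1)$, so
\[
\epsilon=O\big(\|x-p_{\lambda_s}\|^2+\mE^2\big)=O(\Gamma/\sqrt{\bar n_s}).
\]
Apply Lemma~\ref{lem:step}(i) with $\alpha=\mu$ and $x^\circ=\lambda^*$. Its second bound gives $Q(\lambda_1)-f^*\le2K\bar\lambda^2+2\epsilon=O(\Gamma/\sqrt{\bar n_0})$. For the later steps, put $a=\mu\eta_2\in(0,1]$. The lemma's $\theta$ is $a/(1+2a)$, and
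\[
\big((1-\theta)g_2\big)^2=\frac{(1+a)^3}{(1+2a)^2}=1-\frac{a+a^2-a^3}{(1+2a)^2}\le1-\frac a9.
\]
So Eq.~\eqref{eq:rec}, started at $s=1$, gives
\begin{equation}\label{eq:dual}
Q(\lambda_s)-f^*=O(\Gamma/\sqrt{\bar n_s}),\qquad s\ge1.
\end{equation}

\paragraph{Step 3: balancing is feasible.} Call a loop \emph{long} if $n>C_1\Gamma^2$, where $C_1\ge2$ is a constant chosen below. Since $g_1^2\le2$, every loop in epoch $s$ has $n\le\max\{n_0,2\bar n_s\}$. A long loop therefore has $s\ge1$ and $n_0\le n\le2\bar n_s$. Taking $p=p^*$ in Eq.~\eqref{eq:growth},
\[
\frac\sigma2\|p^*-p_\lambda\|^2+\sum_j\lambda_j\big(\gamma_j-\ip{a_j}{d^*}\big)\le Q(\lambda)-f^*.
\]
All terms on the left are nonnegative. Together with Eqs.~\eqref{eq:primal}, \eqref{eq:dual} and~\eqref{eq:model}, this shows that in a long loop each of
\[
\|x-p^*\|^2,\qquad \lambda_j\big(\gamma_j-\ip{a_j}{d^*}\big),\qquad \|A(\hat D(p^*)-d^*)\|
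\]
is at most $C\Gamma/\sqrt n$. Here $C\ge1$ is a constant that does not depend on $C_1$ or $\kappa$.

Choose $C_1\ge C^2/\underline\rho^4$ and $C_0=4C$. Then $\|x-p^*\|\le\underline\rho$, so $\tilde p=2p^*-x$ lies in $\mB$. Since $(x+\tilde p)/2=p^*$ and $Ad^*\le\gamma$, the three bounds show that $\tilde p$ satisfies Eq.~\eqref{eq:bal}.

\paragraph{Step 4: the loss of a loop.} Let $I$ be the set of periods in a long loop, let $\tilde p$ be the balancing price actually posted, and put $\delta=N\kappa/\sqrt n$. Every price in the loop has squared distance $O(\delta)$ from both $x$ and $p_\lambda$.

Let $d_I$ be the average of $D(p_t)$ over $I$. The prices average to $(x+\tilde p)/2$ and $\hat D$ is affine, so Eq.~\eqref{eq:model} gives $\|d_I-\hat D((x+\tilde p)/2)\|=O(\delta)$. Now use Eq.~\eqref{eq:bal}, with $M\le N$ and $\sum_j\max\{1,\lambda_j\}=O(N)$, to get
\[
\|(Ad_I-\gamma)^+\|=O(\delta),\qquad \ip\lambda{\gamma-Ad_I}\le O(\delta).
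\]
Since $f^*\le Q(\lambda)$, Eq.~\eqref{eq:smooth} gives
\[
f^*-f(p_t)\le\frac{L_1}2\|p_t-p_\lambda\|^2+\ip\lambda{\gamma-AD(p_t)}.
\]
Summing over $I$ and using $|I|\le n+4N=O(n)$, we obtain
\[
W(I)=O(\delta|I|)=O\big(N\kappa\sqrt{|I|}\big).
\]
Any other loop, and the block of leftover periods, has $|I|=O(\Gamma^2)$. For these, Eq.~\eqref{eq:crude} gives $W(I)=O(\sqrt N\,\Gamma\sqrt{|I|})$, so the same bound holds.

There are $O(\ln T)$ epochs, each with $O(\ln T)$ loops. Subadditivity and the Cauchy--Schwarz inequality give $W([T])=O(N\kappa\sqrt T\ln T)$, and Lemma~\ref{lem:loss} completes the proof.\qed

\end{document}
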